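# The Exact Hit Competitiveness of NMRU Relative to LRU

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the hit competitiveness of an NMRU cache of associativity $k$, started in an arbitrary state, relative to an initially empty LRU cache of associativity $l$, for all $k\ge l\ge 3$. The optimal ratio is

$$\rho(k,l)=\min\left\{1-\frac{1}{\left\lceil\frac{k-1}{l-1}\right\rceil},\ \frac{k-l}{\min\{k-2,\ 2l-3\}}\right\},$$

and the optimal additive constant is $\rho(k,l)\cdot(l-2)$. For every $k>l\ge3$ this improves on Kahlen and Reineke, who obtained the ratio $1-1/\lceil k/(2l)\rceil$ for $k\ge 2l$. We also find the optimal additive constant for the miss competitiveness of NMRU. Finally, for $l\ge3$ and $k\ge 2l-2$, we bound the misses of FIFO and NMRU in terms of the hits and misses of LRU together. The coefficients of these mixed bounds are optimal up to a factor of $(k+l-2)/(k-2l+3)$.

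**Index Terms:** cache analysis, relative competitiveness, WCET analysis, NMRU, FIFO

## I. Introduction

A bound on the worst-case execution time (WCET) of a program depends on how many of its memory accesses can be shown to hit the cache. The most precise cache analyses assume *least-recently-used* (LRU) replacement. Many processors instead implement *first-in, first-out* (FIFO) or *not most-recently-used* (NMRU) replacement.

Relative competitiveness [2] bridges this gap by bounding the hits or misses of one policy in terms of those of another, on every access sequence. Kahlen and Reineke [1] proved such bounds for FIFO and NMRU at arbitrary associativities and turned them into constraints for WCET analysis. Their most involved result [1, Theorem 8] states that for $k\ge 2l$, NMRU($k$) retains a fraction $1-1/\lceil k/(2l)\rceil$ of the hits of LRU($l$), up to an additive constant. This leaves two questions open:

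1. What is the true fraction? For $k$ much larger than $l$, the theorem allows NMRU to lose about $2l/k$ of the hits, whereas FIFO loses at most $(l-1)/k$.
2. Is any fraction guaranteed for $l<k\le 2l$? There the theorem is either inapplicable or vacuous.

We answer both questions exactly.

As an example, consider Figure 1. The second access to $c$ sets a use bit before the misses reach its line. This brings the next global bit flip forward, and so $x$ and $y$ are evicted while LRU still holds them. The pattern can be repeated forever with new blocks, so NMRU(5) may obtain only a third of the hits of LRU(4). We show that no sequence has a worse ratio in the long run.

| | $a$ | $b$ | $c$ | $d$ | $c$ | $x$ | $y$ | $f$ | $e$ | $x$ | $y$ | $g$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| LRU(4) | • | • | • | • | ○ | • | • | • | • | ○ | ○ | • |
| NMRU(5) | • | • | • | • | ○ | • | • | • | • | • | • | • |

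*Fig. 1. Hits (○) and misses (•). Initially neither cache holds any of these blocks, and only the last use bit of NMRU is set.*

Our contributions, all for $k\ge l\ge3$ and an initially empty LRU cache, are as follows:

- We characterize all pairs $(r,c)$ with $r\ge0$ for which NMRU($k$) is $(r,c)$-hit-competitive relative to LRU($l$) (Theorem 2, our main result).
- We give the corresponding characterization for miss competitiveness (Theorem 3). The ratio is the one in [1], and the additive constant is smaller.
- For $k\ge2l-2$, we prove mixed bounds for FIFO and NMRU (Theorems 1 and 4). When $l$ and $k/l$ are both large, they halve the excess miss rate permitted by hit and miss competitiveness together.

## II. Preliminaries: Caches

We consider a single cache set. The results apply to each set of a set-associative cache separately.

LRU($l$) holds the $l$ most recently accessed blocks. FIFO($k$) holds up to $k$ blocks, and when full it evicts the one that was loaded earliest.

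NMRU($k$) has lines $1,\dots,k$. Each line is empty or holds a block, and each has a *use bit*. At least one use bit is zero. A hit *touches* the line holding the block. A miss loads the block into the lowest-numbered line whose bit is zero, and touches that line. The bit of the touched line is then set. If all bits are now set, a *global bit flip* clears all of them except that of the touched line. In the empty state all bits are zero.

This is the policy of [1], with lines numbered from 1. Our guarantees hold for every initial state. Our counterexamples use only states reachable from the empty one.

## III. Competitiveness and Mixed Competitiveness

### A. Notation

Throughout, $k\ge l\ge3$, and $P$ is FIFO($k$) or NMRU($k$). Fix an access sequence $\sigma$ and an initial state of $P$. We write $h_P$ and $m_P$ for the numbers of hits and misses of $P$ on $\sigma$. We write $h$ and $m$ for those of LRU($l$), started empty.

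An access is a *loss* if it hits in LRU and misses in $P$. It is a *gain* if it misses in LRU and hits in $P$, and a *common hit* if it hits in both. The *excess* of $P$ is

$$\Delta=m_P-m=h-h_P=\#\text{losses}-\#\text{gains}.$$

We identify an access with its position in $\sigma$. "At time $u$" means just after access $u$. A *gap* of a block is the open interval between two consecutive accesses to it. A block is *fresh* if it has been neither accessed nor cached before.

We often use the following property of LRU.

**(L)** If a gap $(v,w)$ of a block $x$ ends in an LRU hit, then every block accessed in $[v,w]$ stays in the LRU cache from that access through time $w$.

Indeed, LRU would evict $x$ before any block accessed after $v$.

### B. Hit and Miss Competitiveness

**Definition 1** (Hit and Miss Competitiveness [1], [2]). Relative to LRU($l$), policy $P$ is *$(r,c)$-hit-competitive* if $h_P\ge rh-c$, and *$(r,c)$-miss-competitive* if $m_P\le rm+c$, for all access sequences and all initial states of $P$.

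### C. Mixed Competitiveness

**Definition 2** (Mixed Competitiveness). Let $\alpha,\beta\ge0$. Policy $P$ is *$(\alpha,\beta,c)$-mixed-competitive* relative to LRU($l$) if

$$\Delta\le\alpha h+\beta m+c$$

for all access sequences and all initial states of $P$.

The case $\beta=0$ is $(1-\alpha,c)$-hit competitiveness, and the case $\alpha=0$ is $(1+\beta,c)$-miss competitiveness. To state the mixed bounds, let

$$K=k-2l+3,\qquad K'=k+l-2,\qquad \lambda_D(\alpha,\beta)=\min_{d\in\{1,\dots,D\}}\left(\frac{\alpha}{l-d}+\frac{\beta}{d}\right).$$

## IV. Competitiveness of FIFO

We begin with FIFO, where the main idea is easiest to see. Several blocks that remain in the LRU cache for a long time leave little room for other blocks. Each of them must therefore be accessed often.

**Theorem 1** (Mixed Competitiveness: FIFO($k$) vs LRU($l$)). *Let $l\ge3$ and $k\ge2l-2$.*

*(a) If $\lambda_{l-1}(\alpha,\beta)\ge1/K$, then FIFO($k$) is $(\alpha,\beta,0)$-mixed-competitive relative to LRU($l$).*

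*(b) If it is $(\alpha,\beta,c)$-mixed-competitive for some $c$, then $\lambda_{l-1}(\alpha,\beta)\ge1/K'$.*

*Proof.* (a) For a loss $w$ to a block $x$, let $v$ be the last earlier access to $x$ that is not a common hit. It exists because the first access to $x$ misses in LRU. Different losses yield different accesses $v$. If $v$ is not a gain, then it is a FIFO miss, and we call $(v,w)$ a *stay* of $x$. The number $S$ of stays thus satisfies $\Delta\le S$. Stays of the same block are disjoint, and LRU holds $x$ throughout each of its stays.

FIFO evicts $x$ during the stay, so $k$ distinct other blocks are accessed in it. At most $l-1$ of these are in the LRU cache at time $v$. Hence the stay contains at least $k-l+1$ LRU misses. Call $x$ *settled* at all of these misses except the first $l-2$.

Let $t_u$ be the number of blocks settled at the LRU miss $u$. Then $\sum_u t_u\ge KS$. Also $t_u\le l-1$, because at time $u$ LRU holds the settled blocks and the block just loaded.

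Let $x$ be settled at $u$. Let $(v',w')$ be the gap of $x$ containing $u$, and let $g$ be the number of LRU misses in this gap. Access $w'$ is an LRU hit. By (L), the $g$ misses go to distinct blocks, all of which are cached together with $x$ at time $w'$. In particular $g\le l-1$. We claim that

$$g\le l-t_u. \tag{1}$$

Let $y$ be any block settled at $u$. Its stay contains $u$ and the $l-2$ preceding LRU misses. So none of the misses in $(v',u]$ goes to $y$. Moreover, LRU holds $y$ from time $u$ through $w'$. This is clear if the stay lasts until $w'$. Otherwise the stay ends with an LRU hit to $y$ inside the gap, and (L) applies. Thus $y$ is cached at time $w'$ and is not one of the $g$ blocks, which proves (1).

Charge $1/(l-t_u)\le1/g$ to the hit $w'$ for the pair $(x,u)$. This hit receives at most $g$ charges, so $h\ge\sum_u t_u/(l-t_u)$. Therefore

$$\alpha h+\beta m\ \ge\sum_{u:\,t_u\ge1}t_u\left(\frac{\alpha}{l-t_u}+\frac{\beta}{t_u}\right)\ \ge\ \frac1K\sum_u t_u\ \ge\ S\ \ge\ \Delta .$$

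(b) Let $1\le d\le l-1$. Start from empty caches and access $X=\langle x_1,\dots,x_d\rangle$, a sequence of distinct blocks. Then repeat the following round. Split $k+1-d$ fresh blocks into $\lceil (k+1-d)/(l-d)\rceil$ groups of size at most $l-d$, and access each group followed by $X$.

In every round, all accesses to $X$ hit in LRU. In FIFO, all copies of $X$ but the last one hit. The last fresh block evicts $x_1$, and reloading $x_j$ evicts $x_{j+1}$, so the last copy misses entirely. Each round thus has excess $d$, at most $K'$ LRU misses, and

$$d\left\lceil \frac{k+1-d}{l-d}\right\rceil\le \frac{dK'}{l-d}$$

LRU hits. Letting the number of rounds grow gives $d\le\alpha dK'/(l-d)+\beta K'$, as claimed. ∎

Theorem 1 is related to [1, Theorem 3] and [5], which count the hits to one block between two of its FIFO misses. Those arguments allow $l-1$ other blocks in each gap. Inequality (1) also accounts for the space taken by the other settled blocks.

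## V. Competitiveness of NMRU

**Theorem 2** (Hit Competitiveness: NMRU($k$) vs LRU($l$)). *Let $k\ge l\ge3$ and $r\ge0$, and let*

$$q=\left\lceil\frac{k-1}{l-1}\right\rceil,\qquad \rho=\min\left\{1-\frac1q,\ \frac{k-l}{\min\{k-2,\ 2l-3\}}\right\}.$$

*NMRU($k$) is $(r,c)$-hit-competitive relative to LRU($l$) if and only if $r\le\rho$ and $c\ge r(l-2)$.*

The ratio $\rho$ equals $(k-l)/(k-2)$ for $k\le2l-2$. It equals $(k-l)/(2l-3)$ for $2l\le k\le 7l/3-2$, and $1-1/q$ otherwise. Table I lists some values.

*Table I. Hit-competitive ratios of NMRU($k$) relative to LRU($l$). A dash means that the earlier theorem does not apply.*

| $(k,l)$ | (4,3) | (8,3) | (8,4) | (8,5) | (8,6) | (16,4) | (16,8) |
|---|---|---|---|---|---|---|---|
| [1, Theorem 8] | – | 1/2 | 0 | – | – | 1/2 | 0 |
| Theorem 2 | 1/2 | 3/4 | 2/3 | 1/2 | 1/3 | 4/5 | 8/13 |

The improvement is strict for all $k>l$. To see this, let $j=\lceil k/(2l)\rceil$, so that the earlier ratio is $1-1/j$. If $j=1$, it suffices that $\rho>0$. If $j\ge2$, then $k-1\ge2l(j-1)$. This gives $q\ge2j-1>j$ and $(k-l)/(2l-3)>j-3/2\ge1-1/j$.

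### A. Phases

We follow [1] in cutting the sequence at the global bit flips and charging the losses of each phase to the hits of the preceding one. The new ingredient is Lemma 2, which takes into account all blocks that are about to suffer a loss at once.

Let $\tau_1<\dots<\tau_N$ be the accesses that cause global bit flips, and let $f_i$ be the block accessed at $\tau_i$. Put $\tau_0=0$ and $\tau_{N+1}=|\sigma|$. *Phase $i$* is the interval $(\tau_i,\tau_{i+1}]$. Phases $1,\dots,N-1$ are *complete*.

An access is *marking* if it touches a line whose bit is zero. Otherwise it is a *repeat*. Every repeat hits in NMRU. A complete phase $i$ has exactly $k-1$ marking accesses, one for each line except that of $f_i$.

**Lemma 1** (Losses in a Phase). *Phase 0 contains no loss. In phase $i\ge1$ the following hold.*

*(a) The marking accesses that hit in LRU include all losses. They go to distinct blocks other than $f_i$ that LRU holds at time $\tau_i$. Hence there are at most $l-1$ of them.*

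*(b) If the phase contains a loss, then it contains an LRU miss, and at most $l-2$ of its marking accesses hit in LRU.*

Let phase $i$ be complete. A *victim* of phase $i$ is a block that suffers a loss in phase $i+1$. A victim is *kept* if all repeats to it in phase $i$ hit in LRU.

**Lemma 2** (Repeats to Kept Victims). *Suppose a complete phase has $t$ kept victims, and $s$ of its marking accesses hit in NMRU. If some kept victim has exactly $a$ repeats in the phase, then*

$$s+a(l-t)\ge k-l.$$

Both lemmas are proved in the appendix. We now use them to bound the net number of losses. For a complete phase $i$, define

- $d_i$ as the number of losses in phase $i+1$ minus the number of gains in phase $i$,
- $h_i$ as the number of losses in phase $i+1$ plus the number of common hits in phase $i$,
- $m_i$ as the number of LRU misses in phase $i$.

Let $d_0$ be the number of losses in phase 1, or $0$ if $N=0$. By Lemma 1, $d_0\le l-2$ and

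$$\Delta\le d_0+\sum_{i=1}^{N-1}d_i,\qquad h\ge d_0+\sum_{i=1}^{N-1}h_i. \tag{2}$$

Lemma 1 also gives $m_i\ge k-l$, and $m_i\ge k-l+1$ if phase $i$ contains a loss.

**Lemma 3** (Cost of Losses). *Let phase $i$ be complete, with $d=d_i\ge1$. Then $d\le l-2$, and one of the following holds:*

*(I) $d+k-l\le\min\{h_i,\ 2l-3\}$.*

*(II) There are integers $a\ge1$ and $0\le s'\le l-1$ such that $h_i\ge s'+(a+1)d$ and $s'+a(l-d)\ge k-l$.*

*Proof.* Among the marking accesses of phase $i$, let $s'$ be the number of common hits and $s''$ the number of gains. Let $t$ be the number of kept victims. Lemma 1 gives $s'\le l-1$ and $t\le l-2$.

The losses in phase $i+1$ correspond one-to-one to the victims. Every victim that is not kept has a repeat in phase $i$ that is a gain. Hence $d\le t-s''$, and in particular $1\le d\le t\le l-2$.

Let $a$ be the least number of repeats to a kept victim in phase $i$. Then $h_i\ge s'+(a+1)t$. Lemma 2 and $s''\le t-d$ give

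$$s'+(t-d)+a(l-t)\ge k-l.$$

If $a=0$, then $d+k-l\le s'+t\le\min\{h_i,2l-3\}$, which is (I). If $a\ge1$, then $(t-d)+a(l-t)\le a(l-d)$, which gives (II). ∎

The matching sequences are also constructed in the appendix.

**Lemma 4** (Worst-Case Sequences).

*(a) For each $1\le d\le l-2$, there is an infinite sequence of rounds, starting from empty caches, in which every round after the first has $d$ losses, no gains, $d\lceil (k-d)/(l-d)\rceil$ LRU hits, and $k-1-d$ LRU misses.*

*(b) There is an infinite sequence of rounds, starting from empty caches, in which every round after the first has $k-l$ NMRU hits and $\min\{k-2,2l-3\}$ LRU hits.*

*(c) There are a reachable NMRU state and a sequence with $h_P=0$, $m_P=2l-2$, $h=l-2$, and $m=l$.*

### B. Hit and Miss Competitiveness

*Proof of Theorem 2.* We first show that $d_i\le(1-\rho)h_i$ for every complete phase. We may assume $d=d_i\ge1$ and apply Lemma 3.

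In case (I), $d\le l-2$ gives $d+k-l\le\min\{k-2,2l-3\}$. Thus

$$\frac d{h_i}\le1-\frac{k-l}{d+k-l}\le1-\frac{k-l}{\min\{k-2,2l-3\}}\le1-\rho .$$

In case (II), it suffices to show $h_i\ge qd$. This is immediate if $a+1\ge q$. Otherwise $q-a-2\ge0$. Since $k-1\ge(q-1)(l-1)+1$ and $a\ge1$,

$$\begin{aligned}
s'&\ge(k-1)-(a+1)(l-1)+a(d-1)\\
&\ge(q-a-2)(l-1)+1+(d-1)\\
&\ge(q-a-1)\,d .
\end{aligned}$$

So again $h_i\ge s'+(a+1)d\ge qd$.

Now (2) yields $\Delta\le d_0+(1-\rho)(h-d_0)$. Hence

$$h_P=h-\Delta\ge\rho(h-d_0)\ge\rho\,(h-(l-2)).$$

As $h_P\ge0$, the same inequality holds with any $r\in[0,\rho]$ in place of $\rho$. This proves sufficiency.

Conversely, assume $(r,c)$-hit competitiveness. In Lemma 4(a) with $d=1$, each round after the first has $q$ LRU hits and $q-1$ NMRU hits. So $r\le1-1/q$. Lemma 4(b) gives $r\le(k-l)/\min\{k-2,2l-3\}$, and Lemma 4(c) gives $c\ge r(l-2)$. ∎

**Theorem 3** (Miss Competitiveness: NMRU($k$) vs LRU($l$)). *Let $k\ge l\ge3$. NMRU($k$) is $(r,c)$-miss-competitive relative to LRU($l$) if and only if*

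$$r\ge\frac{k-1}{k-l+1}\qquad\text{and}\qquad c\ge\max\{0,\ 2l-2-rl\}.$$

*Proof.* Necessity follows from Lemma 4(a) with $d=l-2$, from Lemma 4(c), and from the empty sequence.

For sufficiency, let $\beta=r-1\ge(l-2)/(k-l+1)$. If there is no loss, then $\Delta\le0$ and we are done. Otherwise, suppose exactly $n\ge1$ phases contain a loss, and the first of them contains $b\le l-2$ losses. Then $\Delta\le b+(n-1)(l-2)$.

By Lemma 1(a), at least $b+1$ distinct blocks are accessed before the first of these phases, and each causes an LRU miss. All of the $n$ phases except the last are complete, so each has at least $k-l+1$ LRU misses. The last has at least one, by Lemma 1(b). Thus $m\ge b+2+(n-1)(k-l+1)$, and

$$m_P-rm=\Delta-\beta m\le b-\beta(b+2).$$

The right side is affine in $b\in[0,l-2]$. It is therefore at most $\max\{0,\ l-2-\beta l\}=\max\{0,\ 2l-2-rl\}$. ∎

The ratio in Theorem 3 is that of [1, Theorem 6], where the additive constant is $l-2$. At this ratio our constant is $(l-2)\max\{0,k-2l+1\}/(k-l+1)$. It vanishes for $k\le2l-1$.

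### C. Mixed Competitiveness

**Theorem 4** (Mixed Competitiveness: NMRU($k$) vs LRU($l$)). *Let $l\ge3$ and $k\ge2l-2$.*

*(a) If $\lambda_{l-2}(\alpha,\beta)\ge1/K$, then NMRU($k$) is $(\alpha,\beta,l-2)$-mixed-competitive relative to LRU($l$).*

*(b) If it is $(\alpha,\beta,c)$-mixed-competitive for some $c$, then $\lambda_{l-2}(\alpha,\beta)\ge1/K'$.*

*Proof.* (a) Consider a complete phase with $d=d_i\ge1$. We claim that $h_i\ge dK/(l-d)$. In case (I) of Lemma 3, we have $l-d\ge K$ and $h_i\ge d$. In case (II), we have $h_i\ge(a+1)d$ and $(a+1)(l-d)\ge k-s'-d\ge K$. So the claim holds in both cases.

Since also $m_i\ge k-l\ge K$,

$$\alpha h_i+\beta m_i\ge dK\left(\frac\alpha{l-d}+\frac\beta d\right)\ge d .$$

The inequality $d_i\le\alpha h_i+\beta m_i$ is trivial if $d_i\le0$. Summing over the complete phases and applying (2) proves (a).

(b) For $1\le d\le l-2$, each round after the first in Lemma 4(a) has excess $d$, at most $dK'/(l-d)$ LRU hits, and at most $K'$ LRU misses. Hence $d\le\alpha dK'/(l-d)+\beta K'$. ∎

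**Corollary 1** (Excess Misses: FIFO($k$) and NMRU($k$) vs LRU($l$)). *Let $l\ge3$ and $k\ge2l-2$. On every nonempty sequence,*

$$m_P\le m+\frac{l}{k-2l+3}\cdot\frac{hm}{h+m}+c_P,$$

*where $c_P=0$ for FIFO($k$) and $c_P=l-2$ for NMRU($k$).*

*Proof.* Let $\theta=h/(h+m)$, and choose $\alpha=l(1-\theta)^2/K$ and $\beta=l\theta^2/K$. By the Cauchy–Schwarz inequality, $(1-\theta)^2/(l-d)+\theta^2/d\ge1/l$ for $0<d<l$. So Theorems 1(a) and 4(a) apply. Finally, $(1-\theta)^2h+\theta^2m=hm/(h+m)$. ∎

On long sequences, the excess miss rate $\Delta/|\sigma|$ is thus at most $l/(4K)+o(1)$. Our constructions with $d=\lfloor l/2\rfloor$ attain at least $\lfloor l^2/4\rfloor/(lK')$ in the limit. When $l$ and $k/l$ both tend to infinity, the worst case is therefore asymptotic to $l/(4k)$. In the same regime, the hit and miss bounds say that $\Delta$ is at most about $(l/k)\min\{h,m\}$, which permits an excess miss rate of $l/(2k)$.

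## VI. Exploiting Competitiveness in WCET Analysis

The integer linear program of [1] has variables for the hypothetical LRU hits and misses of each cache set, for each associativity $l\le k$. Competitiveness constraints link them to the hits and misses of the actual policy.

Theorems 2 and 3 tighten these constraints without adding variables. For a 4-way NMRU cache, they supply the new constraint $h_P\ge(h-1)/2$ for $l=3$. They also remove the additive constants from the miss constraints for $l=3$ and $l=4$.

For fixed $\alpha$ and $\beta$, the mixed bounds are linear in the same quantities. For example, Theorem 1 with $k=16$ and $l=4$ gives

$$m_P\le m+\frac{h+3m}{22}.$$

If $h=1800$ and $m=1300$, the hit and miss bounds for FIFO in [1] each allow 300 excess misses. The mixed bound allows 259. We have not implemented these constraints or measured their effect on WCET bounds.

## VII. Related Work

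Sleator and Tarjan [6] compared online policies with an optimal offline policy on a smaller cache. Reineke and Grund [2] introduced hit and miss competitiveness between two online policies, together with a tool that computes the ratios for fixed, small associativities; see also Reineke's dissertation [3]. Individual values of $\rho$ and of the miss ratio are within reach of such computations. The contribution of Theorem 2 is the closed form and its proof for all associativities.

Guan et al. [4], [5] developed quantitative analyses for NMRU and FIFO that bound the misses to individual blocks. We use an observation that underlies [4] and [1, Theorem 5]: NMRU can evict a block that LRU($l$) is about to hit only from one of its first $l-1$ lines.

The closest work is that of Kahlen and Reineke [1]. Besides the phase decomposition and the charging of losses to the preceding phase, we borrow ideas from two of their examples. The sequences in Theorem 1(b) and Lemma 4(a) extend the one in [1, Theorem 1] to several blocks. The sequence in Lemma 4(b) sets use bits through hits, as does the one in [1, Theorem 7].

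Differences of miss rates are also studied in relative interval analysis, for instance by Boyar, Gupta, and Larsen [7] for FIFO and LRU caches of equal size. Corollary 1 concerns caches of different sizes and depends on the hit rate of LRU.

## VIII. Conclusions

For all $k\ge l\ge3$, we have determined the optimal ratios and additive constants for the hit and miss competitiveness of NMRU($k$) relative to LRU($l$). Further improvement within these two notions is impossible, but Theorems 1 and 4 show that bounds involving hits and misses together can be stronger.

Our mixed bounds require $k\ge2l-2$ and leave a gap of a factor $(k+l-2)/(k-2l+3)$. Closing this gap and evaluating the new constraints in a WCET analyzer remain open.

## Appendix: Proofs

We use four basic facts about NMRU.

**(N1)** A block accessed in $[\tau_i,\tau_{i+1}]$ stays in its line from that access through time $\tau_{i+1}$.

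**(N2)** For $i\ge1$, the marking accesses of phase $i$ are exactly the first accesses in the phase to blocks other than $f_i$.

**(N3)** For $i\ge1$, if a miss $u$ in phase $i$ touches line $j$, then every line below $j$ has been touched in $[\tau_i,u)$.

**(N4)** For $i\ge1$, every block that LRU holds at time $\tau_i$ has been accessed in $[\tau_{i-1},\tau_i]$ and is in the NMRU cache at time $\tau_i$.

Fact (N1) holds because a miss only replaces a line whose bit is zero. Facts (N2) and (N3) follow because only the bit of $f_i$ is set at time $\tau_i$. For (N4), the interval $[\tau_{i-1},\tau_i]$ contains all accesses so far if $i=1$, and accesses to $k\ge l$ distinct blocks if $i\ge2$. In either case it contains an access to each block in the LRU cache, and (N1) applies.

### Proof of Lemma 1

An LRU hit in phase 0 goes to a block accessed earlier in that phase. By (N1), it also hits in NMRU.

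(a) Every loss is an NMRU miss and hence marking. By (N2), a marking access is the first access in the phase to some block other than $f_i$. It can hit in LRU only if LRU holds that block at time $\tau_i$. Since LRU also holds $f_i$ at that time, there are at most $l-1$ such accesses.

(b) Let $x$ suffer a loss in phase $i$. By (a) and (N4), both caches hold $x$ at time $\tau_i$. So an NMRU miss precedes the loss in this phase. The first NMRU miss of the phase goes to a block that NMRU does not hold at time $\tau_i$. By (N4) and (a), this access also misses in LRU. Hence the first LRU miss $u$ of the phase exists and precedes the loss.

Suppose $l-1$ marking accesses hit in LRU. Then the LRU cache is full at time $\tau_i$, and each of its blocks other than $f_i$ hits on its first access in the phase. At $u$, LRU evicts its least recently used block $z$, which is one of the blocks it held at time $\tau_i$. Block $x$ is still cached and has not been accessed in $[\tau_i,u]$. So $z$ has not been accessed in that interval either. Thus $z\ne f_i$, and its first access in the phase cannot hit, a contradiction. ∎

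### Proof of Lemma 2

Let the phase be phase $i$, and let $T$ be its set of kept victims.

**The lines of the victims.** Let $y\in T$. By Lemma 1(a) and (N4), $y\neq f_{i+1}$ and $y$ is accessed in $[\tau_i,\tau_{i+1})$. Because $y$ is kept, LRU holds it from the first such access until its loss in phase $i+1$.

Let $\mathrm{pos}(y)$ be the line of $y$ at time $\tau_{i+1}$. By (N1), the accesses in $[\tau_i,\tau_{i+1}]$ that touch this line are exactly the accesses to $y$. Let $e(y)$ be the miss in phase $i+1$ that evicts $y$ from NMRU. It lies in the gap of $y$ that ends with the loss.

Let $G_y$ be the set of NMRU lines that, at time $e(y)$, hold a block that is also in the LRU cache. At that time $y$ is in the LRU cache but not in the NMRU cache, so

$$|G_y|\le l-1.$$

Let $v$ be the last access to $y$ before $\tau_{i+1}$. A line touched in $(v,e(y)]$ holds, at time $e(y)$, a block accessed in that interval. By (L), such a line belongs to $G_y$. By (N3), this applies to the lines $1,\dots,\mathrm{pos}(y)$. In particular,

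$$\mathrm{pos}(y)\le l-1\qquad\text{for all }y\in T. \tag{3}$$

**Many misses fall between accesses to one victim.** Let $x\in T$ have $a$ repeats in phase $i$. By (N2), its accesses in $[\tau_i,\tau_{i+1}]$ can be listed as $v_0<v_1<\dots<v_a$, where $v_1,\dots,v_a$ are the repeats. If $x=f_i$, then $v_0=\tau_i$. The set $G_x$ contains

1. the lines $1,\dots,\mathrm{pos}(x)$;
2. every line touched in $(v_a,e(x)]$;
3. the line $\mathrm{pos}(y)$ for every $y\in T$.

We have just shown items 1 and 2. For item 3, suppose $\mathrm{pos}(y)$ is not touched in $(v_a,e(x)]$. Then it still holds $y$ at time $e(x)$. The loss of $y$ is therefore yet to come, and LRU holds $y$ at that time.

At least $k-l+1$ lines lie outside $G_x$. Discard the line that holds $f_i$ at time $\tau_i$, and the $s$ lines whose marking access in phase $i$ is an NMRU hit. The set $M$ of remaining lines satisfies

$$|M|\ge k-l-s. \tag{4}$$

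Each line in $M$ is marked by an NMRU miss in phase $i$. By item 1 and (N3), this miss occurs after $v_0$. By item 2, it occurs no later than $v_a$. By item 3, it does not go to a block in $T$. These $|M|$ misses thus go to distinct blocks outside $T$, and each lies in one of the $a$ gaps $(v_{j-1},v_j)$.

**Each gap contains at most $l-t$ of these misses.** Fix a gap $(v_{j-1},v_j)$. We distinguish two cases.

*Case 1: every block of $T$ has been accessed in $[\tau_i,v_j]$.* Then LRU holds all $t$ blocks of $T$ at time $v_j$. Since $v_j$ is an LRU hit, (L) shows that LRU also holds every block accessed in the gap. At most $l-t$ of these lie outside $T$.

*Case 2: some $y\in T$ has not been accessed in $[\tau_i,v_j]$.* Then line $\mathrm{pos}(y)$ has not been touched in that interval. By (N3) and (3), every NMRU miss in the gap touches one of the lines $1,\dots,l-1$. By (3) and item 3, at least $t$ of these lines belong to $G_x$. So at most $l-1-t$ of them belong to $M$.

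Hence $|M|\le a(l-t)$. Together with (4), this proves the lemma. ∎

### Proof of Lemma 4

Call an NMRU state *standard* if exactly one bit is set, and this bit belongs to line $k-1$ or line $k$. Accessing $k$ fresh blocks leads from the empty state to a standard state. We prepend these accesses to the first round in (a) and (b).

From a standard state, $k-1$ misses fill the lines $1,\dots,k-2$ in order, and then whichever of the last two lines has bit zero. The last miss causes a flip and yields a standard state again. Repeats between these misses do not change the state.

**(a)** Round $j$ is built from $k-1$ distinct blocks $z^j_1,\dots,z^j_{k-1}$, accessed in this order. Let $X^j=\langle z^j_1,\dots,z^j_d\rangle$. For $j\ge2$, set

$$\langle z^j_2,\dots,z^j_{d+1}\rangle=X^{j-1}.$$

All other blocks are fresh.

Split the $k-d$ blocks $z^j_{d+1},\dots,z^j_{k-1},z^{j+1}_1$ into $\lceil(k-d)/(l-d)\rceil$ consecutive nonempty groups of size at most $l-d$, the last of size exactly $l-d$. Insert a copy of $X^j$ between every two consecutive groups. As $l-d\ge2$, all copies come before $z^j_{k-1}$.

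By induction, the $k-1$ original accesses of each round miss in NMRU. Indeed, for $j\ge2$ and $1\le n\le d$, the block $z^j_{n+1}=z^{j-1}_n$ has just been evicted from line $n\le k-2$ by the access to $z^j_n$. The inserted accesses precede the flip and are repeats.

Each inserted copy of $X^j$ is separated from the preceding occurrence of $X^j$ by one group. The same holds for the occurrence of $X^j$ at the start of round $j+1$. Each access in these occurrences therefore ends a gap containing at most $(d-1)+(l-d)=l-1$ distinct blocks, and it hits in LRU.

Every round after the first thus consists of $d$ losses, $d(\lceil(k-d)/(l-d)\rceil-1)$ common hits, and $k-1-d$ accesses to fresh blocks.

**(b)** A round starts in a standard state and has four steps.

1. Access fresh blocks $b_1,\dots,b_{k-1}$. The resulting state is standard, and $b_n$ is in line $n$ for $n\le k-2$.
2. Access $b_{k-2},b_{k-3},\dots,b_{l-1}$. These $k-l$ accesses hit in NMRU. The $n$-th of them ends a gap containing exactly $n$ distinct blocks, so $\min\{k-l,l-1\}$ of them hit in LRU. The bits that remain zero are those of the lines $1,\dots,l-2$ and of one of the last two lines.
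3. Access $\langle x_1,\dots,x_{l-2},f,y,x_1,\dots,x_{l-2}\rangle$, where the $l$ blocks are fresh. Block $x_n$ enters line $n$, and $f$ causes a flip into a standard state. Then $y$ evicts $x_1$, and reloading $x_n$ evicts $x_{n+1}$. All $2l-2$ accesses miss in NMRU. The last $l-2$ hit in LRU, since each ends a gap containing $l-1$ distinct blocks.
4. Access $k-l$ fresh blocks. This brings the number of misses since $f$ to $k-1$, so the state is standard again.

The round has $k-l$ NMRU hits and $\min\{k-l,l-1\}+l-2=\min\{k-2,2l-3\}$ LRU hits.

**(c)** Start NMRU in the state reached after step 2 of (b), start LRU empty, and run step 3. ∎
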